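# Optimal Sufficient Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sufficient canonical correlation analysis (S-CCA) fights the overfitting of CCA by first estimating a few sufficient variables in each view. How much this can gain, once that estimation is paid for, has been unknown. We answer the question exactly when the dimensions are proportional to the sample size. The sufficient variables may have any fixed dimension and any regular joint law. They are hidden among Gaussian irrelevant variables by arbitrary unknown linear maps. We prove that the best possible reduction is a Gaussian channel whose signal-to-noise matrices maximize an explicit potential. No method does better in the worst case, even if it knows the law. For almost every aspect ratio, one procedure that does not know the law attains the limit. The result covers any number of views and includes sufficient dimension reduction for regression. When the canonical correlations are distinct and detectable, we show that ordinary CCA is optimal if and only if the law is Gaussian. For every other law a polynomial-time S-CCA beats it.**

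***Index Terms*—Canonical correlation analysis, sufficient dimension reduction, generalization ability, overfitting, minimax theory, adaptation.**

## I. Introduction

Canonical correlation analysis (CCA) [1] relates two random vectors $\mathbf x_1\in\mathbb R^{p_1}$ and $\mathbf x_2\in\mathbb R^{p_2}$ through their most correlated linear projections. From $N$ zero-mean samples, stacked in matrices $X_1$ and $X_2$, it computes a first pair of directions as

$$\arg\max_{v_1,v_2}\frac{v_1^TX_1^TX_2v_2}{|X_1v_1|\,|X_2v_2|}.\tag{1}$$

When $p_1$ and $p_2$ are comparable to $N$, much of the fitted correlation disappears on test data.

Guo, Ding, Liu and Xue [2] proposed to precede CCA by sufficient dimension reduction (SDR) [3]. They showed that, under linear regressions, exact sufficient reductions preserve the population correlation. They also observed better test performance. However, estimating the reductions involves at least as many parameters as CCA itself. Their analysis therefore leaves open when a gain is possible, and how large it can be.

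Earlier theory falls into three groups. The first describes CCA itself, through the limits of its correlations [4] and variates [5]. The second gives minimax rates, up to constants, for CCA [6] and SDR [7]. Rates cannot rank methods whose errors are all of order one.

The third group, which is closest to this paper, gives sharp limits over all methods. For Gaussian views, recovery thresholds are obtained in [8], and sharp Bayes and minimax bounds attained by ridge CCA in [9]. For nonlinear regression, Bayes risks are computed in [10], [11] when the covariance and the link function are known. In S-CCA the dependence is nonlinear, and both the dependence and the covariances are unknown.

In this paper we determine the limit in that setting (Theorem 1 and Corollary 1). We show that ignorance of the dependence costs nothing (Theorem 2), and we identify when SDR improves on CCA (Theorem 3).

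Several tools are borrowed. The Hunt–Stein theorem fails for the general linear group [12], so we pass to the triangular group, as in [13]. Viewing the data as a planted subspace is standard [14]. We add constraints one at a time, as in [15], and solve the resulting Hamilton–Jacobi equation following [16]. Adaptation uses Barron's chain-rule argument [17]. Regressing polynomials of a response is an SDR device of [18].

Section II presents the model and the procedures. Section III contains the theorems and proofs, Section IV gives examples, and Section V concludes.

## II. Optimal sufficient canonical correlation analysis

### A. Model

Let $\mathbf z=(\mathbf z_0,\mathbf z_1,\dots,\mathbf z_J)$ have a fixed law $\mu$. For $j\ge1$, the sufficient variable $\mathbf z_j\in\mathbb R^{d_j}$ has mean zero and identity covariance. The optional response $\mathbf z_0$ is observed directly. The views are

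$$\mathbf x_j=A_j^T\begin{bmatrix}\mathbf z_j\\ \boldsymbol\xi_j\end{bmatrix}\in\mathbb R^{p_j},\qquad j=1,\dots,J.\tag{2}$$

The $\boldsymbol\xi_j$ are standard Gaussian vectors, independent of each other and of $\mathbf z$. The $A_j$ are arbitrary unknown invertible matrices. For two views and no response, (2) satisfies the sufficiency conditions of [2], without linear regressions.

The training data are $Z_0$ and $X_j=[Z_j\ \Xi_j]A_j$, with $N$ independent rows. We assume $p_j/N\to c_j\in(0,1)$ and put $\alpha_j=1-c_j$.

Throughout, $\mu$ is *regular*: it has a positive $C^1$ density $f$ such that, for some $C$ and all smooth $\varphi$,

$$f(z)\le Ce^{-|z|^2/C},\qquad |\nabla\log f(z)|\le C(1+|z|),\qquad \mathrm{Var}_\mu\varphi\le C\,E_\mu|\nabla\varphi|^2.\tag{3}$$

This includes every compactly supported law convolved with a nondegenerate Gaussian [19].

A *procedure* maps the data, possibly at random, to matrices $B_j$ with a bounded number of columns. With $B_j$ held fixed, its quality on a test sample is

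$$\hat T_j=\mathrm{Cov}(\mathbf z_j,B_j^T\mathbf x_j)\,\mathrm{Var}(B_j^T\mathbf x_j)^{+}\,\mathrm{Cov}(B_j^T\mathbf x_j,\mathbf z_j).\tag{4}$$

Observing $B_j^T\mathbf x_j$ is equivalent to observing $\hat T_j^{1/2}\mathbf z_j+(I-\hat T_j)^{1/2}\mathbf g_j$, with independent standard Gaussian $\mathbf g_j$. Hence a larger $\hat T_j$, in the semidefinite order, is at least as good for every later task.

### B. The limit

For positive semidefinite $d_j\times d_j$ matrices $R=(R_1,\dots,R_J)$, let $\mathcal I(R)$ be the mutual information between $\mathbf z$ and $(R_j^{1/2}\mathbf z_j+\mathbf g_j)_{j\ge1}$, conditional on $\mathbf z_0$. Define

$$\Phi(R)=\sum_{j=1}^J\frac{\alpha_j}{2}\log\det\Big(I+\frac{R_j}{\alpha_j}\Big)-\mathcal I(R).\tag{5}$$

Lemma 4 shows that $\Phi$ has a largest maximizer $R^*$, which is the only maximizer for Lebesgue-almost every $(c_1,\dots,c_J)$. We will prove that the optimal quality is

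$$T_j^*=R_j^*(I+R_j^*)^{-1}.\tag{6}$$

### C. Two procedures

Write $V_j$ for the column space of $X_j$. The symbol $P$, with a subscript, denotes the orthogonal projection onto a subspace or column space.

**Universal S-CCA.** Let $\ell=\lceil\log N\rceil$. Divide $[-\ell,\ell]^{\dim\mathbf z}$ into cubes of side $\ell^{-2}$, each carrying the uniform law. Treat the complement as one more cell, carrying the conditioned standard Gaussian law. Draw cell weights uniformly from the simplex, and then draw $N$ independent rows from the resulting mixture. This defines a prior $\Pi_N$ on $(Z_0,\dots,Z_J)$. For each view $j$:

1. Draw $k$ uniformly from $\{1,\dots,\lfloor N/\ell\rfloor\}$, and enlarge $V_j$ by $k$ fresh Gaussian vectors.
2. Compute the $\Pi_N$-posterior mean $\hat P_j$ of $P_{Z_j}$, given $Z_0$, the enlarged space and the other column spaces.
3. Regress the top $d_j$ eigenvectors of $\hat P_j$ on $X_j$. The coefficients form $B_j$.

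**Polynomial S-CCA.** For two views with $d_1=d_2=d$, compute the top $d$ pairs of CCA scores. Form all monomials of degree at most $K$ in these $2d$ scores, and regress them on $X_j$ to obtain $B_j$.

For two views, both procedures finish by running CCA on the reduced variables, using $\lfloor\sqrt N\rfloor$ samples set aside in advance. This does not change $c_j$.

## III. Theoretical analysis of optimal S-CCA

The analysis has four steps. We compute the information in the column spaces, show that the remaining data are useless in the worst case, remove the knowledge of $\mu$, and compare with CCA.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $Z=[Z_1\cdots Z_J]$. Define

$$t_j(Q)=\alpha_jQ(I-c_jQ)^{-1}.$$

This map and its inverse preserve the semidefinite order.

### A. Information in the column spaces

**Lemma 1.** *Suppose the column space $\mathcal W$ of $X_jB_j$ depends only on $Z_0,V_1,\dots,V_J$ and independent randomness. Then the law of $\hat T_j$ does not depend on the $A$'s, and*

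$$\hat T_j=t_j(\hat Q_j)+o_P(1),\qquad \hat Q_j=Z_j^TP_{\mathcal W}Z_j/N.$$

*Proof.* Take a basis vector $w=Z_j\beta+\Xi_j\gamma$ of $\mathcal W$ with $|w|^2=N$. The corresponding test variable has covariance $\beta$ with $\mathbf z_j$ and variance $|\beta|^2+|\gamma|^2$.

Given $Z$ and $V_j$, the matrix $(I-P_{Z_j})\Xi_j$ is rotation invariant within its column space and independent of $P_{Z_j}\Xi_j$. Thus $|\gamma|^2$ is distributed as $|(I-P_{Z_j})w|^2/\chi^2_{N-p_j+1}$, and $\beta=Z_j^Tw/N+o_P(1)$. The test variance is therefore $(1-c_j|\beta|^2)/\alpha_j+o_P(1)$. Polarize over an orthogonal basis and substitute in (4). □

We now let $\dim V_j=N-m_j$ vary, and add auxiliary observations

$$Y_j=Z_jh_j^{1/2}+G_j,$$

where $h_j\succeq0$ and $G_j$ is standard Gaussian. Let $O=(Z_0,V,Y)$. Let $L$ be its likelihood ratio against the law under which $Z_0$ is unchanged, the $V_j$ are uniform and $Y$ is standard Gaussian, all independently. Put

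$$F_N(m,h)=\frac1N E\log L,\qquad M_j=E[Z_j\mid O],\qquad Q_{N,j}(h)=\frac1N E\,M_j^TM_j.$$

Gaussian-channel mutual information is concave in $h$, with gradient equal to half the mean-square error matrix [20]. Hence $F_N$ is convex in $h$, with gradient $Q_N/2$. Also, $Q_N$ increases with $h$, and

$$F_N(0,h)=\Psi(h):=\tfrac12\textstyle\sum_j\mathrm{tr}\,h_j-\mathcal I(h).$$

Below, $N$ is large, $m_j/N$ stays away from 1, and $h$ is bounded.

**Lemma 2.**

*(a) If $\mathcal W$ has bounded dimension and depends only on $O$ and independent randomness, then for some $C,\delta>0$ and all $t\in(0,1)$,*

$$\Pr\Big(\min_{|u|=1}\mathrm{dist}(Zu,\mathcal W)\le t\|Z\|\Big)\le C^Nt^{\delta N}.$$

*(b) $\|(I-Q_{N,j}(h))^{-1}\|\le C(1+|h|)$, with $C$ independent of $h$.*

*(c) If the $m_j/N$ also stay away from 0, then $\mathrm{Var}(\log L)\le CN$.*

*Proof.* (a) By (3), the density of $(Z_0,Z,Y)$ is at most $C^N$ times that of independent $\mathcal N(0,C)$ entries. It suffices to work under the latter law.

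The event $\|Z\|^2>N/t$ obeys the required bound. Otherwise, some point $u$ of a $t$-net of the unit sphere has $\mathrm{dist}(Zu,\mathcal W)\le2\sqrt{tN}$. For a fixed $u$, choose $j$ with $|u_j|^2\ge1/J$. Condition on everything except $P_{\Xi_j}Z_j$, which does not affect $O$. Projecting onto $\mathrm{col}(\Xi_j)\cap\mathcal W^\perp$ bounds the probability by $(Ct)^{(N-m_j-d_j-\dim\mathcal W)/2}$. Sum over the net.

(b) Fix a unit vector $u$ and an orthonormal basis $(e_k)$ of $\mathrm{col}(\Xi_j)$. Moving $Z_j$ in the direction $e_ku^T$, with $Y$ fixed, leaves $M_j$ unchanged. If $\pi$ is the density of $(Z_0,Z,Y)$, integration by parts in this direction gives

$$E\big[e_k^T(Z_j-M_j)u\ \partial_k\log\pi\big]=-1.$$

Sum over $k$ and apply Cauchy–Schwarz:

$$(N-m_j-d_j)^2\le N\,u^T(I-Q_{N,j})u\cdot CN(1+|h|).$$

(c) We apply the tensorized Poincaré inequality in the variables $(Z_0,Z,\Xi,G)$. The gradients of $\log L$ in $Y$ and $Z_0$ are posterior means of scores, with $L^2$ norm $O(\sqrt N)$.

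Rotate $V_j$ by $e^{s\Omega}$, with $\Omega$ skew-symmetric. By a change of variables, the derivative of $\log L$ at $s=0$ is $E[\langle\nabla_{Z_j}\log\pi,\Omega Z_j\rangle\mid O]$. The gradient in $\Omega$ therefore has $L^4$ norm $O(N)$.

A perturbation of $\tilde X=[Z_j\ \Xi_j]$ of unit norm moves $V_j$ by a rotation with $|\Omega|\le\sqrt2/s_{\min}(\tilde X)$. For a standard Gaussian matrix of this shape, [21] gives

$$\Pr(s_{\min}\le t\sqrt N)\le\frac{(Nt)^{m_j+1}}{(m_j+1)!}.$$

The density comparison in (a) then yields $E\,s_{\min}(\tilde X)^{-4}=O(N^{-2})$. The full gradient thus has mean square $O(N)$. □

To remove one dimension from $V_j$, draw $g\sim\mathcal N(0,P_{V_j}-P_{Z_j})$ and intersect $V_j$ with $g^\perp$. Given the smaller space, the direction of $g$ is uniform in its orthogonal complement and carries no further information. The chain rule gives

$$N[F_N(m+e_j,h)-F_N(m,h)]=\Delta_j(m,h)-o(1),\tag{7}$$

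where

$$\Delta_j(m,h)=E\,\mathrm{KL}\big(\mathrm{law}(g\mid O)\,\|\,\mathcal N(0,P_{V_j})\big).$$

The $o(1)$ term is the divergence between the two chi-square laws of $|g|^2$. Define

$$\psi(Q)=-\tfrac12\big[\mathrm{tr}\,Q+\log\det(I-Q)\big].$$

**Lemma 3.** *The quantities $\Delta_j$ are uniformly bounded. Suppose $m/N\to\alpha\in(0,1)^J$, and $F_N(m,\cdot)$ converges to a function that is differentiable at $h\succ0$, with gradient $Q/2$. Then, for each $j$ and each fixed unit vector $u$,*

$$E\|\mathrm{Cov}(Z_ju\mid O)\|=o(N),\tag{8}$$

$$M_j^TM_j/N\to Q_j\ \text{ in probability},\qquad \Delta_j(m,h)\to\psi(Q_j).\tag{9}$$

*Proof.* Observe additionally $dY'_s=Z_ju\,ds+dW_s$ for $s\le\delta$, where $W$ is a Brownian motion. This is equivalent to adding $\delta uu^T$ to $h_j$. Let $M(s)$ be the resulting posterior mean of $Z_ju$. By convexity and differentiability at $h$,

$$\lim_{\delta\to0}\limsup_N\ \frac1N E|M(\delta)-M(0)|^2=0.\tag{10}$$

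Let $\lambda=\|\mathrm{Cov}(Z_ju\mid O)\|$. Linear estimation along the top eigenvector reduces the error by $\lambda^2/(\lambda+1/\delta)\ge\lambda-1/\delta$. So (10) proves (8).

By the likelihood-ratio formula of [22], the new observation increases $\log L$ by $\frac12\int_0^\delta|M(s)|^2ds$ plus a martingale of variance at most $N\delta$. By Lemma 2(c), this integral divided by $N$ has vanishing variance. Together with (10), this proves the first part of (9).

Let $Z_j'$ be a posterior draw that is conditionally independent of $Z_j$. By (8), both $Z_j^TZ_j'/N$ and $Z_j^TM_j/N$ also tend to $Q_j$.

The likelihood ratios of $\mathcal N(0,I-S)$ and $\mathcal N(0,I-S')$ have Gaussian $L^2$ inner product $\det(I-SS')^{-1/2}$. Apply this to $sP_{Z_j}$ and let $s\uparrow1$. The conditional law of $g$ then has a likelihood ratio $\Lambda$ with

$$\|\Lambda\|_2^2=E\big[\det(I-P_{Z_j}P_{Z_j'})^{-1/2}\mid O\big].$$

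Each fixed moment of this determinant factor is bounded, by Lemma 2(a). Since $\int\Lambda\log\Lambda\le\|\Lambda\|_2^2$, the divergences defining $\Delta_j$ are bounded in mean and uniformly integrable.

Let $\Lambda'$ be the likelihood ratio of $\mathcal N(0,P_{V_j}-M_jM_j^T/N)$. It exists with probability tending to one, because $Q_j\prec I$. All three inner products among $\Lambda$ and $\Lambda'$ tend to $\det(I-Q_j^2)^{-1/2}$. Thus $\|\Lambda-\Lambda'\|_2\to0$ in probability. Relative entropy is uniformly continuous on $L^2$-bounded sets, and $\int\Lambda'\log\Lambda'=\psi(M_j^TM_j/N)$. This completes (9). □

Define $v(Q)=\big(\alpha_jQ_j(I-Q_j)^{-1}\big)_j$ and

$$\mathcal H(Q)=\sum_j\alpha_j\psi(Q_j),\qquad \mathcal L(R)=\frac12\sum_j\Big[\mathrm{tr}R_j-\alpha_j\log\det\Big(I+\frac{R_j}{\alpha_j}\Big)\Big].$$

Both functions are convex, and $v=2\nabla\mathcal H$. We have $\mathcal H(Q)+\mathcal L(R)\ge\frac12\langle Q,R\rangle$, with equality exactly at $R=v(Q)$. Also, $\Phi=\Psi-\mathcal L$.

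**Lemma 4.** *If $m/N\to\alpha\in(0,1)^J$, then*

$$F_N(m,h)\to F(\alpha,h)=\max_{R\succeq0}\,[\Psi(h+R)-\mathcal L(R)].\tag{11}$$

*As $h\to0$ through positive definite points of differentiability, $Q(h)=2\nabla_hF$ has a limit $Q^*$. The tuple $R^*=v(Q^*)$ is the largest maximizer of $\Phi$, and $T_j^*=t_j(Q_j^*)$. The maximizer is unique for almost every $\alpha$. Whenever it is unique, $\partial_{\alpha_j}F(\alpha,0)=\psi(Q_j^*)$.*

*Proof.* By data processing, $\frac12\sum_j\log\det(I+R_j)-\mathcal I(R)$ is at most the divergence of $\mu$ from the product of the law of $\mathbf z_0$ and standard Gaussians. This is finite. Since $\alpha_j<1$, the maximum in (11) is attained in a locally bounded set.

By (7) and Lemma 3, the functions $F_N$ are locally uniformly Lipschitz in $(m/N,h)$. Take a subsequential limit $F$ and put $\phi(t,h)=F(t\alpha,h)$. Lemma 3 and dominated convergence give

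$$\partial_t\phi=\mathcal H(2\nabla\phi)\ \text{ almost everywhere},\qquad \phi(0,\cdot)=\Psi.$$

Mollify in $h$, using shifts inside the semidefinite cone. This gives $\phi_\varepsilon$, convex in $h$. Put $Q_\varepsilon=2\nabla\phi_\varepsilon$. Then

$$\partial_t\phi_\varepsilon=\mathcal H(Q_\varepsilon)+e_\varepsilon,$$

where $e_\varepsilon\ge0$ by Jensen's inequality and $e_\varepsilon\to0$ locally in $L^1$. Along the line $h+(1-t)R$, the derivative of $\phi_\varepsilon$ is at least $-\mathcal L(R)$. This proves the lower bound in (11).

For the upper bound, solve $\dot h_t=-v(Q_\varepsilon(t,h_t))$ backwards from $h_1=h$. By Lemma 2(b), the path stays in a compact part of the cone, uniformly in $\varepsilon$. Along it, the derivative of $\phi_\varepsilon$ is $-\mathcal L(-\dot h_t)+e_\varepsilon$. With $R=h_0-h$, convexity of $\mathcal L$ gives

$$\phi_\varepsilon(1,h)\le\phi_\varepsilon(0,h+R)-\mathcal L(R)+\int_0^1e_\varepsilon(t,h_t)\,dt.$$

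The field $v(Q_\varepsilon)$ has divergence $4\,\mathrm{tr}(\nabla^2\mathcal H\,\nabla^2\phi_\varepsilon)\ge0$. So $h\mapsto h_t$ is injective with Jacobian at least one, and the last integral tends to zero locally in $L^1(dh)$. By continuity, (11) follows for every $h$.

Let $R^\circ$ be a maximizer at $h$, and put $Q^\circ=2\nabla\Psi(h+R^\circ)$. Bounding $\Psi$ below by its tangent plane shows that $R^\circ=v(Q^\circ)$. It also shows that $Q^\circ/2$ is a subgradient of $F(\alpha,\cdot)$ at $h$. In particular, $v(Q(h))$ is the maximizer at each point of differentiability.

Since $Q(h)$ is increasing, its limit $Q^*$ exists, and $v(Q^*)$ maximizes $\Phi$ by continuity. For any other maximizer at zero, monotonicity of subgradients gives $\langle Q^*-Q^\circ,h\rangle\ge0$ for all $h\succ0$. Hence $Q^\circ\preceq Q^*$ and $R^\circ\preceq R^*$.

Finally, $\partial_{\alpha_j}\Phi(R^\circ)=\psi(Q_j^\circ)$. The locally Lipschitz function $F(\cdot,0)$ is differentiable almost everywhere, and at such points these values agree for all maximizers. Strict monotonicity of $\psi$ then forces uniqueness. Under uniqueness, the envelope theorem gives the stated derivative. □

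### B. The limit of every procedure

A procedure sees more than the column spaces, and may use this to shrink or regularize. The next lemma constructs a prior that neutralizes this freedom. We fix one view and drop its index. We use the entropy inequality

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(E))}.\tag{12}$$

Let $H$ be the upper triangular factor in the QR decomposition of an $N\times p$ standard Gaussian matrix. Its entries are independent, with $H_{ii}\sim\chi_{N-i+1}$ and standard Gaussians above the diagonal. Let $D$ be diagonal, with

$$D_i=0\quad(i\le d),\qquad D_i=\frac{1-c}{(1-i/N)^2}\quad(d<i\le p).$$

Note that $D$ is bounded and $\mathrm{tr}D/p\to1$.

**Lemma 5.** *There is a random $p\times d$ matrix $a$, independent of $H$ and with $a^Ta=I$, such that $\zeta=Ha$ has the following properties.*

*(a) Its law has divergence $o(N)$ from the law of independent $\mathcal N(0,1/c)$ entries.*

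*(b) Let $\mathcal W\subset\mathbb R^p$ have bounded dimension and be conditionally independent of $(H,a)$ given $\zeta$. For $w\in\mathcal W$ with $|w|^2=N$, put $b=H^{-1}w$ and $k=\zeta^TDw/N$. Uniformly in $w$,*

$$|a^Tb-k|=o_P(1)|b|,\qquad (1+o_P(1))|b|^2\ge\frac{w^TDw/N-c|k|^2}{1-c},\qquad \frac1{|b|}=O_P(1).$$

*Proof.* For $i>d$, draw independent rows $a_i\sim\mathcal N(0,\sigma_i^2I)$ with $\sigma_i^2=(1-\delta_N)D_i/p$. Put $C_i=\sum_{l>i}a_la_l^T$. Let $\delta_N\to0$ so slowly that $\Pr(C_d\prec I)\to1$. Take the first $d$ rows to be $(I-C_d)_+^{1/2}$.

Call the resulting law $\mathbb P$. We prove (a) and (b) under $\mathbb P$. Conditioning on $C_d\prec I$ then gives $a^Ta=I$ and preserves both conclusions.

Reveal the diagonal of $H$, and then the rows of $(H,a)$ in the order $p,p-1,\dots,1$. For $i>d$, the conditional law of $\zeta_i$ is $\mathcal N(0,\Gamma_i)$, where $\Gamma_i=H_{ii}^2\sigma_i^2I+C_i$. The weights $D_i$ were chosen for the identity

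$$\frac{1-c}{c(1-t)}+\int_t^c\frac{1-c}{c(1-s)^2}\,ds=\frac1c.$$

It gives $\Gamma_i\to I/c$ uniformly in $i$, in probability. The matrices $\Gamma_i$ and their inverses have bounded moments.

Define $\mathbb P'$ by drawing the $\zeta_i$ independently from $\mathcal N(0,I/c)$, and keeping the conditional law of each row given $\zeta_i$ and the past. In the chain rule, each $i>d$ contributes $o(1)$, uniformly. Each $i\le d$ contributes $O(1+NE|a_i|^2)=o(N)$. Thus $\mathrm{KL}(\mathbb P\|\mathbb P')=o(N)$, which proves (a).

For (b), first consider a single vector $w$ drawn from a kernel of $\zeta$. Under $\mathbb P'$, we may reveal $\zeta$ and $w$ before the rows. Put

$$k_i=\sum_{l>i}a_lb_l,\qquad n_i=\sum_{l>i}b_l^2,\qquad s_i=\sum_{l>i}H_{il}b_l,$$

so that $b_i=(w_i-s_i)/H_{ii}$. Let $S_i=\Gamma_i^{-1}\zeta_i\zeta_i^T\Gamma_i^{-1}-\Gamma_i^{-1}$. Gaussian conditioning gives the conditional mean increments

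$$\begin{aligned}E'[k_{i-1}-k_i]&=\sigma_i^2\,(\Gamma_i^{-1}\zeta_iw_i-S_ik_i),\\ E'[n_{i-1}-n_i]&=H_{ii}^{-2}\,(w_i^2-2w_ik_i^T\Gamma_i^{-1}\zeta_i+n_i+k_i^TS_ik_i).\end{aligned}\tag{13}$$

For some $\eta_N\to0$, with $\mathbb P$-probability tending to one, all the quantities

$$\|\Gamma_i-I/c\|,\qquad\Big|\frac{H_{ii}^2}{N-i}-1\Big|,\qquad\frac{|\zeta_i|^2}{N},\qquad\frac1N\Big\|\sum_{l\ge i}(c\zeta_l\zeta_l^T-I)\Big\|$$

with $i>d$ are at most $\eta_N$. Stop the recursion if one of these bounds fails, or if $n_i$ exceeds a large constant.

Before stopping, $k_i$ is bounded and has total variation at most $\sum|a_i||b_i|=O(1)$. Summation by parts shows that the terms containing $S_i$ in (13) sum to $O(\eta_N)$. Replacing $\Gamma_i^{-1}$ by $cI$ and $H_{ii}^2$ by $N-i$ also costs $O(\eta_N)$.

The martingale parts consist of conditionally Gaussian terms of total variance $O(1/N)$, and subexponential terms of scale $O(1/N)$. By Bernstein's inequality, their partial sums exceed a fixed $\varepsilon$ with $\mathbb P'$-probability at most $e^{-\gamma N}$, for some $\gamma>0$. By (12), they are $o_P(1)$ under $\mathbb P$.

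Solve (13), using the integrating factor $1/(N-i)$ for $n_i$. Uniformly until stopping,

$$k_i=\frac1N\sum_{l>i}D_l\zeta_lw_l+o_P(1),$$

$$\frac{(1-c)n_i}{1-i/N}=\frac1N\sum_{l>i}D_l(w_l^2-2cw_lk_l^T\zeta_l)+o_P(1)=\frac1N\sum_{l>i}D_lw_l^2-c|k_i|^2+o_P(1).$$

The last step telescopes, since $\sum_l|\zeta_lw_l|^2/N^2\le\eta_N$. These formulas bound $n_i$ independently of the stopping level. So with probability tending to one, the recursion reaches $i=d$.

Since $k_d$ is linear and $n_d$ is quadratic in $w$, polarization makes the formulas uniform over $\mathcal W$. The first $d$ rows of $a$ are $o_P(1)$, and $|b|^2\ge n_d$. Finally, $|b|\ge\sqrt N/\|H\|$ and $\|H\|=O_P(\sqrt N)$. This proves (b). □

We need one more known fact. Normalized sums of i.i.d. vectors with finite nonsingular covariance converge to their Gaussian limit in total variation, provided some partial sum has a density [23]. Consequently:

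**(G)** For two regular laws with the same second moments, the laws of the $N$-sample Gram matrices are mutually contiguous.

**Theorem 1.** *For every regular $\mu$, every $c_1,\dots,c_J\in(0,1)$ and every sequence of procedures, which may depend on $\mu$, there are matrices $A_j=A_j^{(N)}$ for which*

$$\hat T_j\preceq T_j^*+o_P(1)I\qquad\text{for all }j.$$

*Proof.* It suffices to exhibit a prior on the $A_j$. Independently in each view, draw $a$ from Lemma 5. Choose an orthogonal matrix $\Omega$ whose first $d$ rows are $a^T$. Put $A=\Omega\Theta$, with $\Theta$ upper triangular and independent. Write the QR decomposition $[Z_j\ \Xi_j]\Omega=UH$. Then

$$X_j=U(H\Theta),\qquad Z_j=U\zeta,\qquad\zeta=Ha.$$

*Removing the triangular factor.* Triangular matrices with positive diagonal form a solvable group. Such a group has Reiter's property [24]: for any compact set, some probability law is arbitrarily close in total variation to all its left translates by that set. We can therefore choose the law of $\Theta$ so that, up to total variation $o(1)$, the matrices $H\Theta$ are independent of $(Z_0,U,H,a)$ in all views.

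The procedure thus chooses $\mathcal W=\mathrm{col}(U^TX_jB_j)$ from $Z_0$, the frames $U$ and independent randomness. For $w\in\mathcal W$ and $b=H^{-1}w$, the corresponding test variable has covariance $a^Tb$ with $\mathbf z_j$ and variance $|b|^2$.

If the $Z_j$ are standard Gaussian and independent of each other and of $Z_0$, then $U$ is uniform and independent of $(H,a)$. Our model reweights this law by a function of $(Z_0,Z)$. Hence $\mathcal W$ is conditionally independent of $(H,a)$ given $\zeta$. Moreover, the law of $(H,a)$ given $Z_j$ depends only on $Z_j^TZ_j$. By (G), Lemma 5(b) holds under $\mu$.

*Removing the frames.* Given $(Z,V_j)$, the divergence of $U$ from a uniform frame of $V_j$ equals the divergence of $\mathrm{law}(\zeta\mid\zeta^T\zeta)$ from the uniform law with that Gram matrix. By Lemma 5(a) and (G), this is $o_P(N)$. Replacing $U$ by a uniform frame on an event of vanishing probability makes its expectation $o(N)$.

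Add the auxiliary observations at a point of differentiability $h\succ0$. Revealing the frames changes the conditional mutual information between $Z$ and $Y$ by $o(N)$, for every $h$. The limiting gradient is therefore unchanged. So the frames change $M_j$ by $o(\sqrt N)$ in $L^2$, and the proof of (8) still applies. Uniformly over $w\in\mathcal W$ with $|w|^2=N$,

$$k=Z_j^TUDw/N=M_j^TUDw/N+o_P(1),$$

where $M_j$ is computed without the frames.

For a uniform frame, $M_j^TUDU^TM_j$ is within $\varepsilon|M_j|^2$ of $M_j^TM_j$, except with exponentially small probability. By (12) and (9), under our law $M_j^TUDU^TM_j/N\to Q_j(h)$. With $Q'=Q_j(h)+\varepsilon I$, Cauchy–Schwarz gives

$$k^TQ'^{-1}k\le w^TDw/N+o_P(1).$$

Insert this in Lemma 5(b). Since $(Q'^{-1}-c_jI)/(1-c_j)=t_j(Q')^{-1}$, we get

$$(a^Tb)^T\,t_j(Q')^{-1}(a^Tb)\le(1+o_P(1))|b|^2$$

uniformly on $H^{-1}\mathcal W$. This says that $\hat T_j\preceq(1+o_P(1))\,t_j(Q')$. Let $\varepsilon$ and $h$ tend to zero, and apply Lemma 4. □

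### C. Attaining the limit without knowing the law

**Theorem 2.** *Let $\mu$ be regular and suppose $\Phi$ has a unique maximizer, as it does for almost every $(c_1,\dots,c_J)$. Then universal S-CCA satisfies $\hat T_j\to T_j^*$ in probability for every $j$, uniformly over all invertible $A_1,\dots,A_J$.*

*Proof.* By (3), $\log f$ oscillates by $O(\ell^{-2}(1+|z|))$ on the cube containing $z$, and the outer cell contributes negligibly to the divergence. The histogram with the true cell weights is therefore within divergence $O(\ell^{-2})$ of $\mu$. Mixing over the weights costs at most the number of cells times $\log(N+1)$. Hence

$$\mathrm{KL}(\mu^{\otimes N}\|\Pi_N)=O(N/\ell^2).\tag{14}$$

Next, let $\nu$ and $\nu'$ be mixtures of laws $\mathcal N(0,P_V-P)$, over projections $P$ of rank $d_j$ inside a common space $V$. Let $\bar P$ and $\bar P'$ be the mean projections. For symmetric $S$ with $|S|=1$, the statistic $g^TSg-\mathrm{tr}(SP_V)$ has mean $-\mathrm{tr}(S\bar P)$ under $\nu$, and second moment at most $d_j+2$. Cauchy–Schwarz with the Hellinger distance gives

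$$|\bar P-\bar P'|^2\le4(d_j+2)\,\mathrm{KL}(\nu\|\nu').\tag{15}$$

Start from $V_j$ enlarged by $\lfloor N/\ell\rfloor$ dimensions, and remove them one at a time using the vectors $g$ of (7). Compare the predictive laws of $g$ under $\mu^{\otimes N}$ and under $\Pi_N$. By the chain rule and data processing, their expected divergences sum to at most (14). At a uniformly chosen step, the expected divergence is $O(1/\ell)$.

Let $m$ describe the dimensions at that step, so that $m/N\to\alpha$ uniformly. Let $O_h$ be the observation there, with auxiliary strength $h$. By (15),

$$E\big|\hat P_j-E[P_{Z_j}\mid O_0]\big|^2\to0.$$

The expected divergence between the predictive laws given $O_h$ and given $O_0$ is $\Delta_j(m,h)-\Delta_j(m,0)$. Adding independent Gaussian noise on $V_j^\perp$ turns $g$ into a draw from $\mathcal N(0,I-P_{Z_j})$. This description does not involve $m$, so convexity of divergence shows that $\Delta_j(m,0)$ increases with $m_j$. By (7) and Lemma 4,

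$$\liminf\Delta_j(m,0)\ge\lim_{\delta\downarrow0}\frac{F(\alpha,0)-F(\alpha-\delta e_j,0)}{\delta}=\psi(Q_j^*).$$

Take a point of differentiability $h\succ0$. The overlap limits in the proof of Lemma 3 give $E|E[P_{Z_j}\mid O_h]-M_jM_j^T/N|^2\to0$. Put $\eta=|\hat P_j-M_jM_j^T/N|$. Combining these facts with (9) and (15),

$$\limsup E\eta^2\le C\,[\psi(Q_j(h))-\psi(Q_j^*)].\tag{16}$$

Let $\mathcal W_0$ be the top $d_j$-dimensional eigenspace of $\hat P_j$. Since $M_j$ has rank at most $d_j$, we have $\|(I-P_{\mathcal W_0})M_j\|^2\le2\eta N$. For a unit vector $u$, the vector $w=P_{V_j}P_{\mathcal W_0}M_ju$ lies in $\mathrm{col}(X_jB_j)$. Therefore

$$u^T\hat Q_ju\ge\frac{2u^TZ_j^Tw-|w|^2}{N}\ge u^TQ_j(h)u-C\sqrt\eta-o_P(1).$$

Let $h\to0$ in (16). We get $\hat Q_j\succeq Q_j^*-o_P(1)I$. Lemma 1 converts this to $\hat T_j\succeq T_j^*-o_P(1)I$, and shows that the law of $\hat T_j$ is the same for all $A$'s. Theorem 1 gives the reverse inequality. □

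The optimal test correlations follow.

**Corollary 1.** *Let $J=2$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of*

$$(T_1^*)^{1/2}\,\mathrm{Cov}(\mathbf z_1,\mathbf z_2)\,(T_2^*)^{1/2}.$$

*For every procedure there are $A_1,A_2$ such that, for every $i$, the $i$th population canonical correlation of its outputs is at most $\sigma_i+o_P(1)$. Under the condition of Theorem 2, the $i$th pair of universal S-CCA has test correlation $\sigma_i+o_P(1)$ for all $A_1,A_2$.*

*Proof.* The nonzero canonical correlations of the reduced variables are the nonzero singular values of $\hat T_1^{1/2}\mathrm{Cov}(\mathbf z_1,\mathbf z_2)\hat T_2^{1/2}$. These are continuous and increasing in each $\hat T_j$. The whitened reduced variables have bounded dimension and bounded fourth moments, so the held-out samples estimate their covariance consistently. □

### D. When sufficient reduction improves on CCA

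Consider two views with no response and $d_1=d_2=d$. Choose coordinates in which $\mathrm{Cov}(\mathbf z_1,\mathbf z_2)=\mathrm{diag}(\rho_1,\dots,\rho_d)$. Put $\kappa_j=c_j/(1-c_j)$. Assume that the correlations are distinct and above the detection threshold of [4]:

$$\rho_1>\dots>\rho_d>0,\qquad\rho_d^4>\kappa_1\kappa_2.\tag{17}$$

Define

$$r_{1i}=\frac{\rho_i^4-\kappa_1\kappa_2}{(1-\rho_i^2)\,\kappa_1(\rho_i^2+\kappa_2)},\tag{18}$$

and define $r_{2i}$ symmetrically. Let $Q_j^G=\mathrm{diag}_i\big(r_{ji}/(\alpha_j+r_{ji})\big)$ and $T_j^G=t_j(Q_j^G)$.

We use [5, Theorems 2.5 and 3.4], restated in this notation. For Gaussian data satisfying (17), the $i$th sample canonical correlation has a limit below one. The squared cosine between the $i$th sample variate of view $j$ and the $i$th column of $Z_j$ tends in probability to $(Q_j^G)_{ii}$.

**Theorem 3.** *Assume (17). For every regular $\mu$, the top $d$ directions of CCA satisfy $\hat T_j\to T_j^G$ in probability. Moreover:*

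*1) If $\mu$ is Gaussian, then $T_j^*=T_j^G$.*

*2) Otherwise, there are $K$ and $\delta>0$ with the following property. For all $A_1,A_2$, with probability tending to one, the sum of the top $d$ test correlations of polynomial S-CCA exceeds that of CCA by at least $\delta$.*

*Proof.* Let $\mu$ be Gaussian. The largest maximizer is invariant under a simultaneous sign change of any canonical pair, so it is diagonal. For each pair, the equation $R=v(2\nabla\Psi(R))$ from Lemma 4 reads

$$\kappa_1r_1=\frac{\rho^2r_2}{1+(1-\rho^2)r_2},\qquad\kappa_2r_2=\frac{\rho^2r_1}{1+(1-\rho^2)r_1}.\tag{19}$$

Its nonnegative solutions are zero and (18). Thus $T_j^*\preceq T_j^G$.

Lemma 1 and Theorem 1 now give $\hat Q_j\preceq Q_j^G+o_P(1)I$ for CCA. The cited result gives matching lower bounds on the diagonal. Hence $\hat Q_j\to Q_j^G$ and $T_j^*=T_j^G$. Given $Z$, the law of $\hat Q_j$ and of the sample correlations depends only on $Z^TZ$. By (G), their limits are the same for every regular $\mu$.

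Now let $\mu$ be non-Gaussian. Let $S=[S_1\ S_2]$ contain the $2d$ CCA scores, scaled to norm $\sqrt N$, with each pair given a random sign. The matrix $S^TS/N$ stays nonsingular. By Lemma 2(a), so does the Gram matrix of $[Z\ S]/\sqrt N$. The CCA equations give

$$Z^TS/N=\mathrm{diag}(Z_1^TS_1/N,\ Z_2^TS_2/N)\;S^TS/N,$$

which also stays nonsingular, since $Q_j^G\succ0$. With probability tending to one, the Gram matrix therefore lies in a fixed compact set on which all these matrices are invertible.

Given $Z$ and this Gram matrix, the part of $S$ orthogonal to $Z$ is uniformly rotated. The empirical mixed moments of the rows of $[Z\ S]$ therefore approach those of a pair $(\mathbf z,\mathbf s)$ of the following form: after an invertible linear map, $\mathbf s=\mathbf z+\mathbf n$, with independent nondegenerate Gaussian noise $\mathbf n$.

If $f_s$ is the density of $\mathbf s$, then

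$$E[\mathbf z\mid\mathbf s]=\mathbf s+\mathrm{Var}(\mathbf n)\nabla\log f_s(\mathbf s).$$

Were this affine, $\mathbf s$ and hence $\mathbf z$ would be Gaussian. Polynomials are dense in $L^2(f_s)$, because $\mathbf s$ is sub-Gaussian. So polynomials of some degree $K$ explain strictly more of the total variance of $\mathbf z$ than linear functions do. By continuity and compactness, one $K$ and one positive margin $\delta'$ work throughout the compact set.

Projecting a vector onto $V_j$ preserves its inner products with $Z_j$ and cannot increase its norm. Also, $S_j$ itself is among the regressed monomials. Hence polynomial S-CCA has

$$\hat Q_j\succeq Q_j^G-o_P(1)I,\qquad\sum_j\mathrm{tr}\,\hat Q_j\ge\sum_j\mathrm{tr}\,Q_j^G+\delta'-o_P(1).$$

By Lemma 1, each of the $d$ canonical correlations of the reduced pair is asymptotically at least its value for CCA. Their product is $(\det\hat T_1\det\hat T_2)^{1/2}\prod_i\rho_i$, which is larger by a fixed margin. So is their sum, and the held-out step attains it as in Corollary 1. □

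## IV. Examples

### A. Gaussian views

Take $d=1$ and $c_1=c_2=c$, and put $\kappa=c/(1-c)$. By (18) and (19), the optimal test correlation is

$$\frac{\rho^2-\kappa}{\rho(1-\kappa)}$$

if $\rho^2>\kappa$, and zero otherwise. For $\rho=0.8$ and $c=0.3$ it equals $0.4625$. No pre-projection can guarantee more.

### B. Clustered views

Keep the same covariance, but let $\mathbf z=\sqrt{1-\varepsilon^2}\,\mathbf u+\varepsilon\mathbf g$. Here $\mathbf u\in\{\pm1\}^2$ is centred, with correlation $\rho/(1-\varepsilon^2)$. The chain rule gives

$$0\le\mathcal I(r_1,r_2)-\tfrac12\sum_j\log(1+\varepsilon^2r_j)\le\log4.$$

Each coordinate of a maximizer of $\Phi$ therefore comes within $\log4$ of maximizing

$$\tfrac{\alpha_j}{2}\log(1+r/\alpha_j)-\tfrac12\log(1+\varepsilon^2r).$$

That maximum diverges as $\varepsilon\to0$. Hence $r_j^*\to\infty$, and the limit $\sigma_1$ of Corollary 1 tends to $\rho$.

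With the numbers above, CCA stays at $0.4625$ while the limit approaches $0.8$. The limit approaches $\rho$ for all $c_1,c_2<1$. This includes $p_1+p_2>N$, where the training correlation of CCA is identically one.

### C. One view and a response

Let $J=1$, let $\mathbf z_1$ be Gaussian, and let $\mathbf z_0$ be a Lipschitz $C^1$ function of $\mathbf z_1$ plus Gaussian noise. This is a multi-index regression in the sense of [3]. Theorems 1 and 2 give the exact limit of SDR when the link and the predictor covariance are both unknown.

As a check, take a linear link with correlation $\rho$. Then $\mathcal I(r)=\frac12\log(1+(1-\rho^2)r)$, so $r^*=\rho^2/(\kappa(1-\rho^2))$. This is the accuracy of least squares.

## V. Conclusions

We have determined how much sufficient dimension reduction can relieve overfitting in model (2). The answer is the Gaussian channel defined by (5) and (6). It is optimal for all later tasks at once, and it can be attained without knowing the dependence between the views. Under (17), it improves on CCA exactly when the sufficient variables are non-Gaussian.

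The results are asymptotic. They assume Gaussian irrelevant variables and a regular latent law of fixed dimension. Attainment is proved only where the maximizer is unique. Universal S-CCA requires a high-dimensional posterior mean, and we make no claim that it is efficient. Polynomial S-CCA is efficient and gives a strict gain. When the whole gain is available in polynomial time remains open.

## References

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, 1936.

[2] Y. Guo, X. Ding, C. Liu, and J.-H. Xue, "Sufficient canonical correlation analysis," *IEEE Transactions on Image Processing*, vol. 25, 2016.

[3] K.-C. Li, "Sliced inverse regression for dimension reduction," *Journal of the American Statistical Association*, vol. 86, 1991.

[4] Z. Bao, J. Hu, G. Pan, and W. Zhou, "Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case," *The Annals of Statistics*, vol. 47, 2019.

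[5] A. Bykhovskaya and V. Gorin, "High-dimensional canonical correlation analysis," arXiv:2306.16393.

[6] Z. Ma and X. Li, "Subspace perspective on canonical correlation analysis: Dimension reduction and minimax rates," *Bernoulli*, vol. 26, 2020.

[7] D. Huang, S. Tian, and Q. Lin, "On the structural dimension of sliced inverse regression," arXiv:2305.04340.

[8] H. Du, H. Hu, and S. Lepsveridze, "Optimal spectral algorithms for correlated two-view models in high dimensions," arXiv:2605.19364.

[9] "Ridge canonical correlation analysis in high dimensions: Optimality and tuning," arXiv:2612.50207.

[10] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proceedings of the National Academy of Sciences*, vol. 116, 2019.

[11] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová, "The committee machine: Computational to statistical gaps in learning a two-layers neural network," in *Advances in Neural Information Processing Systems*, 2018.

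[12] M. L. Eaton and E. I. George, "Charles Stein and invariance: Beginning with the Hunt–Stein theorem," *The Annals of Statistics*, vol. 49, 2021.

[13] N. Giri, J. Kiefer, and C. Stein, "Minimax character of Hotelling's $T^2$ test in the simplest case," *The Annals of Mathematical Statistics*, vol. 34, 1963.

[14] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[15] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Transactions on Information Theory*, vol. 65, 2019.

[16] J.-C. Mourrat, "Hamilton–Jacobi equations for finite-rank matrix inference," *The Annals of Applied Probability*, vol. 30, 2020.

[17] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *The Annals of Statistics*, vol. 27, 1999.

[18] X. Yin and R. D. Cook, "Dimension reduction for the conditional $k$th moment in regression," *Journal of the Royal Statistical Society B*, vol. 64, 2002.

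[19] J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt, "Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence," *Bernoulli*, vol. 24, 2018.

[20] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *IEEE International Symposium on Information Theory*, 2018.

[21] Z. Chen and J. J. Dongarra, "Condition numbers of Gaussian random matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 27, 2005.

[22] T. Kailath, "A general likelihood-ratio formula for random signals in Gaussian noise," *IEEE Transactions on Information Theory*, vol. 15, 1969.

[23] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, 2016.

[24] F. P. Greenleaf, *Invariant Means on Topological Groups and Their Applications*. Van Nostrand, 1969.
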